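# Conditional Independence Testing for Random Objects without Spectral Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Shao (2026) test conditional independence of random objects by fitting generative models to multidimensional scaling (MDS) coordinates. Their guarantees require an eigengap at a deterministic, slowly growing embedding dimension. We first prove validity of the same test without an eigengap and with data-driven dimensions. For eigenvalues of order $j^{-a}$, the cost of estimating $p$ coordinates falls from $p^{2a+2}/n$ to $(p^a+p^2\log n)/n$. Some limit on the dimension is necessary, since we exhibit a null distribution under which the size otherwise tends to one. We then remove this limit. One additional coordinate turns the estimated embedding into an orthogonal projection of the kernel features. Together with a smoothed training loss, this yields an asymptotically exact test with the power of the oracle test whenever the conditional mean embeddings are sufficiently smooth compositions. The distances need only a finite mean, and no condition is placed on the eigenvalues.

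## 1 Introduction

Distributions, networks and covariance matrices are often accessible only through their pairwise distances. Let $X$, $Y$ and $Z$ be such random objects, with values in metric spaces of negative type. We wish to test $H_0:X\perp\!\!\!\perp Y\mid Z$.

Zhang, Yang and Shao (2026), henceforth ZYS, compute MDS coordinates on a training sample and place the remaining objects by the Nyström extension. They fit conditional generators to these coordinates and insert them into the doubly robust statistic of Zhang et al. (2024). Their Theorems 1–3 bound the estimation error and deduce size and power. The analysis compares the estimated coordinates with the leading population coordinates, so it needs an eigengap. Their explicit rates also need regular eigenvalue decay and dimensions in a window set by unknown exponents. They leave data-driven dimensions as an open problem. We ask:

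> *Which restrictions on the spectrum and the embedding dimensions are needed by this test, and can a modified test do without them?*

Several other tests accept object-valued data. Tan et al. (2026) use distance profiles, and Liu et al. (2027) treat object responses with Euclidean predictors under a linearity condition. Miyazaki and Uematsu (2025) regress empirical kernel principal components on $Z$. They prove uniform validity under a product condition on the regression errors, which they verify for kernel ridge regression. Bergen et al. (2026) test weak conditional independence under a similar condition.

Our contributions are the following.

**1. The original test without an eigengap.** We bound the error of the unchanged procedure of ZYS, allowing tied eigenvalues and data-driven dimensions (Theorem 1 and Proposition 1). For their network classes, their conditions for size and power imply ours. For eigenvalues of order $j^{-2}$, the embedding terms allow dimensions of almost $n^{1/4}$, compared with $n^{1/12}$ (Corollary 1).

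**2. Failure in large dimensions.** Without truncation, the size of the original test can tend to one, even when the conditional mean embeddings are estimated at the parametric rate (Proposition 3).

**3. A test with no spectral conditions.** We modify the test so that its error bound contains no term from the response embeddings and no entropy or Lipschitz constant of the generators (Theorem 2). For compositions of $\beta$-smooth functions of $t$ variables, it is valid for every spectrum when $\beta\ge1$ and $\beta>t/2$ (Theorems 4 and 5). The compositional assumption of ZYS requires $\beta>t/2+2$. One version attains the oracle power with no restriction on the direction of the alternative.

**Relation to existing work.** The residual coordinate appears in Gower (1968). We have not seen it used to make an embedding act linearly on kernel features. Theorem 3 follows the product-rate argument of Shah and Peters (2020) and Zhang et al. (2024). As in Miyazaki and Uematsu (2025), it measures errors relative to the estimated features. Proposition 1 adapts the argument of Yu et al. (2015), comparing eigenspaces of different dimensions as in Allen-Zhu and Li (2016).

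Our smoother applies the model selection method of Birgé and Massart (2001) and Baraud and Birgé (2014) to least squares with learned features (Xu et al., 2021). It uses unlabeled covariates as in Bellec et al. (2018). Index models for functional covariates were studied by Chen et al. (2011). Shah and Peters (2020) observed that summable eigenvalues suffice for kernel ridge regression when the regression function lies in the reproducing kernel Hilbert space (RKHS). Our compositions need not lie in that space.

Section 2 defines the procedures, Section 3 states the guarantees, Section 4 gives the counterexample, and Section 5 concludes. Proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $S\in\{X,Y\}$ and $V\in\{X,Y,Z\}$. A contraction is a matrix of operator norm at most one. Unless stated otherwise, $C$ depends only on the kernels. All data-dependent choices are assumed measurable.

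## 2 Embeddings, Generators and Test Statistics

We observe $2n$ independent copies of $(X,Y,Z)$, with $n\ge2$. For each pair $\{2l-1,2l\}$, an independent fair coin sends one index to $\mathcal J_1$ and the other to $\mathcal J_2$. The resulting samples $\mathcal D_1,\mathcal D_2$ have the same law as under a fixed split. We describe training on $\mathcal D_2$ and evaluation on $\mathcal D_1$. The other fold is symmetric.

### 2.1 Population embedding and kernels

Each space $(\mathsf V,d_V)$ is complete, separable and of negative type, and $\mathbb E d_V(V,V')<\infty$ for an independent copy $V'$. There is then a map $\Phi_V:\mathsf V\to\ell^2$ with $d_V(s,t)=\|\Phi_V(s)-\Phi_V(t)\|^2$ and $\mathbb E\Phi_V(V)=0$ (Lyons, 2013). The covariance $\Sigma_V$ of $\Phi_V(V)$ has eigenvalues $\theta_{V,1}\ge\theta_{V,2}\ge\cdots$, orthonormal eigenvectors $u_{V,j}$ and finite trace $\mu_{2,V}$. Put $\phi_V^q=(\langle u_{V,j},\Phi_V\rangle)_{j\le q}$ and $\mu_{4,V}=\mathbb E\|\Phi_V(V)\|^4\le\infty$.

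As in ZYS, let $f_V(r)=\int e^{-xr}d\nu_V(x)$, where $\nu_V$ is a probability measure on $[0,\infty)$ with finite positive mean. On $\ell^2\times\mathbb R$, consider the kernel
$$
k_V\{(a,r),(a',r')\}=f_V(\|a-a'\|^2+r^2+r'^2). \tag{1}
$$
It is positive semidefinite, being a mixture of the kernels $e^{-x\|a-a'\|^2}e^{-xr^2}e^{-xr'^2}$. Let $\chi_V$ be its feature map into its RKHS $\mathcal H_V$. Then $\|\chi_V\|\le1$, and $a\mapsto\chi_V(a,0)$ is Lipschitz. Define
$$
\psi_V(t)=\chi_V\{\Phi_V(t),0\},\qquad \mu_S(z)=\mathbb E\{\psi_S(S)\mid Z=z\},
$$
$$
W=\{\psi_X(X)-\mu_X(Z)\}\otimes\{\psi_Y(Y)-\mu_Y(Z)\}\otimes\psi_Z(Z).
$$
Let $\eta$ and $\Gamma$ be the mean and covariance of $W$. The discrepancy used by ZYS is $\|\eta\|^2$, which vanishes exactly under $H_0$.

### 2.2 Empirical embedding and the residual coordinate

Let $\bar\Phi_V$ and $\hat\Sigma_V$ be the empirical mean and covariance of $\Phi_V$ on $\mathcal D_2$, with ordered eigenpairs $(\hat\theta_{V,j},\hat u_{V,j})$. The dimension $\hat p_V\le\operatorname{rank}\hat\Sigma_V$ may be any function of $\mathcal D_2$. The MDS and Nyström coordinates, and the residual coordinate $\hat r_V\ge0$, are given by
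$$
\hat\phi_V(t)=\big(\langle\hat u_{V,j},\Phi_V(t)-\bar\Phi_V\rangle\big)_{j\le\hat p_V},\qquad
\hat r_V(t)^2=\|\Phi_V(t)-\bar\Phi_V\|^2-\|\hat\phi_V(t)\|^2 .
$$
The residual is computable from distances, because
$$
\|\Phi_V(t)-\bar\Phi_V\|^2=\frac1n\sum_{i\in\mathcal J_2}d_V(t,V_i)-\frac1{2n^2}\sum_{i,j\in\mathcal J_2}d_V(V_i,V_j).
$$
For a finite vector $a$, put $\hat\chi_S(a,r)=\chi_S(\bar\Phi_S+\sum_ja_j\hat u_{S,j},r)$. Inner products of these features are given by (1).

**Lemma 1.** *Let $\Pi_S$ be the orthogonal projection onto the closed span of $\{\hat\chi_S(a,r):a\in\mathbb R^{\hat p_S},r\in\mathbb R\}$. For every object $t$,*
$$
\hat\chi_S\{\hat\phi_S(t),\hat r_S(t)\}=\Pi_S\psi_S(t).
$$

Indeed, the left side lies in the span. By Pythagoras' theorem, both it and $\psi_S(t)$ have inner product $f_S\{\|\hat\phi_S(t)-a\|^2+\hat r_S(t)^2+r^2\}$ with $\hat\chi_S(a,r)$.

We consider three choices for the feature $\hat\psi_S$ of an observed response.

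- **Version O (original):** $\hat\psi_S=\hat\chi_S(\hat\phi_S,0)$.
- **Version P (projected):** $\hat\psi_S=\hat\chi_S(\hat\phi_S,\hat r_S)$.
- **Version E (exact):** $\hat\psi_S=\psi_S$, with $\hat p_S=\operatorname{rank}\hat\Sigma_S$.

Version E is computed like version P, except that the kernel between two observed responses is $f_S\{d_S(S_i,S_j)\}$.

### 2.3 Conditional generators

A generator $g$ in a class $\mathcal G_S$ maps an input $w$ and a noise variable $U$ to a pair $(a,r)$. Write $m_g(w)=\mathbb E_U\hat\chi_S\{g(w,U)\}$.

Version O is the procedure of ZYS, with data-driven dimensions allowed. Here $\hat p_V\le p_V$ for a deterministic $p_V\ge1$, and coordinates are padded with zeros to length $p_V$. The input is $w_i=\hat\phi_Z(Z_i)$, and the output lies in $\mathbb R^{p_S}$ with $r=0$. Take $M_{\rm tr}\ge2$ independent noise draws per observation, and let $G_{ia}=g(w_i,U_{ia})$. The estimator $\hat g_S$ minimizes, to within $\delta_S$, the kernel loss of Shen and Meinshausen (2025),
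$$
\frac1n\sum_{i\in\mathcal J_2}\Big[\frac{\sum_{a\ne a'}f_S(\|G_{ia}-G_{ia'}\|^2)}{M_{\rm tr}(M_{\rm tr}-1)}-\frac2{M_{\rm tr}}\sum_af_S(\|\hat\phi_S(S_i)-G_{ia}\|^2)\Big]. \tag{2}
$$

In versions P and E, $w_i$ is the full MDS coordinate vector of $Z_i$, computed from all $2n$ conditioning objects. Let $\mathcal M$ be a countable family of subspaces $E\subset\mathbb R^{2n}$, with weights $x_E$ satisfying $\sum_Ee^{-x_E}\le1$. The family and weights depend only on $Z_1,\dots,Z_{2n}$. With $P_E$ the projection matrix onto $E$, let $\hat E$ maximize
$$
4\sum_{i,j\in\mathcal J_2}(P_E)_{ij}f_S\{d_S(S_i,S_j)\}-\operatorname{pen}(E),\qquad \operatorname{pen}(E)=12\dim E+192x_E. \tag{3}
$$
The maximum exists, since the first term lies in $[0,4n]$ and only finitely many weights lie below any bound. Then $\hat g_S$ minimizes, to within $\delta_S$,
$$
\frac1n\sum_{i\in\mathcal J_1}\Big\|m_g(w_i)-2\sum_{j\in\mathcal J_2}(P_{\hat E})_{ij}\,\hat\chi_S\{\hat\phi_S(S_j),\hat r_S(S_j)\}\Big\|^2. \tag{4}
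$$
This is a noise-averaged kernel loss against weighted training responses. It uses no response from $\mathcal D_1$.

### 2.4 Statistic and bootstrap

For $i\in\mathcal J_1$, let $\bar m_{S,i}$ be the average of $\hat\chi_S\{\hat g_S(w_i,U)\}$ over $M_{\rm ev}$ fresh draws, independent across $S$ and $i$. Set
$$
\hat W_i=\{\hat\psi_X(X_i)-\bar m_{X,i}\}\otimes\{\hat\psi_Y(Y_i)-\bar m_{Y,i}\}\otimes\psi_Z(Z_i),\qquad
\hat T_1=\frac1{n(n-1)}\sum_{i\ne j\in\mathcal J_1}\langle\hat W_i,\hat W_j\rangle .
$$
The statistic is $\hat T_n=\hat T_1+\hat T_2$. Its oracle counterpart $T_n$ uses the values $W_i$ of $W$. A bootstrap copy $\hat T_n^{*(b)}$ multiplies the $\hat W_i$ by independent standard normal variables. We reject when
$$
\mathsf p=\frac{1+\sum_{b=1}^B1\{\hat T_n^{*(b)}\ge\hat T_n\}}{B+1}\le\alpha .
$$

## 3 Theoretical Guarantees

Let $m_S(z)=\int\hat\psi_S\,d\mathbb P_{S\mid Z=z}$ be the conditional mean of the feature actually used. Two errors govern the test:
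$$
\hat R_S^2=\frac1n\sum_{i\in\mathcal J_1}\|m_{\hat g_S}(w_i)-m_S(Z_i)\|^2,\qquad
\hat D_S^2=\int\|\hat\psi_S-\psi_S\|^2d\mathbb P_S .
$$
We bound $\hat R_S$ in Section 3.1 and derive size and power in Section 3.2. Sections 3.3 and 3.4 verify the resulting conditions for the original and the modified tests.

### 3.1 Error bounds for the fitted generators

For version O we keep the conditions of ZYS on the generator class.

**Assumption 1.** The vectors $\hat\phi_Z(Z_i)$, $i\in[2n]$, lie almost surely in a fixed closed ball. On this ball, every $m_g$ with $g\in\mathcal G_S$ is $L_S$-Lipschitz. In the supremum norm over this ball and the support of $U$, the logarithm of the $\varepsilon$-covering number of $\mathcal G_S$ is at most $v_S\log(\Lambda_S/\varepsilon)$ for $0<\varepsilon\le1$, where $v_S\ge1$ and $\Lambda_S\ge e$.

Define
$$
\tau_S^2=\frac{v_S\log(\Lambda_Sn)}n,\quad J_S^2=\frac{v_S\log(\Lambda_SnM_{\rm tr})}{nM_{\rm tr}},\quad
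\tilde A_S=\mathbb E\inf_{g\in\mathcal G_S}\int\|m_g\circ\hat\phi_Z-m_S\|^2d\mathbb P_Z .
$$
We ask only that the estimated coordinates be close to a linear image of $q$ population coordinates, where $q$ may exceed $p_V$. With $\hat{\mathbb P}_V$ the training empirical law, put
$$
\varrho_V^2(q)=\mathbb E\min_{\|M\|_{\rm op}\le1}\int\|\hat\phi_V-M\phi_V^q\|^2d(\hat{\mathbb P}_V+\mathbb P_V)+\frac1{n^2}\sum_{j\le q}\theta_{V,j}.
$$

**Theorem 1.** *In version O, under Assumption 1, for all integers $q_S,q_Z\ge1$,*
$$
\mathbb E\hat R_S^2\le C\Big\{\tilde A_S+\tau_S^2+J_S+\delta_S+\varrho_S^2(q_S)+L_S^2\varrho_Z^2(q_Z)+\frac{(p_Sq_S+p_Zq_Z)\log n}n\Big\}.
$$

For the modified tests, Lemma 1 removes the alignment terms. Let $\boldsymbol\mu_S=(\mu_S(Z_i))_{i\in[2n]}\in\mathcal H_S^{2n}$. Matrices act on this space by linear combination of entries, and its squared norm is the sum of the squared norms of the entries.

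**Theorem 2.** *In versions P and E, for every class $\mathcal G_S$, and for every rule $\hat p_S$ in version P,*
$$
\mathbb E\hat R_S^2\le C\Big[\mathbb E\inf_{E\in\mathcal M}\frac{\|(I-P_E)\boldsymbol\mu_S\|^2+\dim E+x_E+1}n+A_S'+\delta_S\Big].
$$
*Here $C$ is universal and $A_S'=\mathbb E\inf_gn^{-1}\sum_{i\in\mathcal J_1}\|m_g(w_i)-\Pi_S\mu_S(Z_i)\|^2$. If $U$ is uniform on $[0,1]$ and $\mathcal G_S$ contains the ReLU networks with one hidden layer of width $2n^2$, then $A_S'\le9/n$ for every distribution.*

Thus the bound does not deteriorate as the response dimension or the generator class grows. The regularization takes place in (3), and the generator converts that fit into a sampler.

### 3.2 Size and power

The law of $(X,Y,Z)$ may now depend on $n$. Write $s_n=\|\eta\|$ and
$$
Q_n(h)=\sum_{k=1}^2\big(\|G_k+h\|^2-\operatorname{tr}\Gamma\big),
$$
where $G_1,G_2$ are independent $N(0,\Gamma)$. Fix $\alpha\in(0,1)$, and let $c_{n,\alpha}$ be the $(1-\alpha)$ quantile of $Q_n(0)$. Let $\hat\eta$ be defined like $\eta$, with $(\hat\psi_S,m_S)$ in place of $(\psi_S,\mu_S)$ and $\mathcal D_2$ held fixed.

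**Theorem 3.** *In any version, suppose that $M_{\rm ev},B\to\infty$, that $\liminf\|\Gamma\|_{\rm HS}>0$, and that on both folds*
$$
\hat R_X+\hat R_Y+\hat D_X+\hat D_Y=o_p(1),\qquad \hat R_X\hat R_Y+\|\hat\eta-\eta\|=o_p(s_n\vee n^{-1/2}). \tag{5}
$$
*Then*
$$
\mathbb P(\mathsf p\le\alpha)-\mathbb P\{Q_n(\sqrt n\,\eta)>c_{n,\alpha}\}\to0. \tag{6}
$$
*In particular, the rejection probability tends to $\alpha$ under $H_0$ and to one if $\sqrt n\,s_n\to\infty$. If $s_n=O(n^{-1/2})$, then $n(\hat T_n-T_n)=o_p(1)$, and the Kolmogorov distance between $n\hat T_n$ and $Q_n(\sqrt n\,\eta)$ tends to zero.*

The oracle test also satisfies (6). Under $H_0$ we have $\hat\eta=\eta=0$, and in general $\|\hat\eta-\eta\|\le2(\hat D_X+\hat D_Y)$. In version E, $\hat D_S=0$ and $\hat\eta=\eta$ identically.

### 3.3 The original test without an eigengap

For $p\le q$, let
$$
\epsilon_V(p,q)=\frac1n\Big\{\mu_{2,V}+\frac{\mu_{4,V}\,\theta_{V,p}}{(\theta_{V,p}-\theta_{V,q+1})^2}\Big\},
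$$
interpreted as $\infty$ if the denominator vanishes.

**Proposition 1.**

*(i) If $\hat p_V\le p_V\le q$, then $\varrho_V^2(q)\le C\epsilon_V(p_V,q)$.*

*(ii) If $k\le p$ and $\hat p_V\ge\min(p,\operatorname{rank}\hat\Sigma_V)$, then*
$$
\mathbb E\min_{\|M\|_{\rm op}\le1}\int\|\phi_V^k-M\hat\phi_V\|^2d\mathbb P_V\le C\epsilon_V(k,p).
$$

*(iii) If $\mathbb P_S$ does not depend on $n$, then $\hat D_S=o_p(1)$ in every version, provided that*
$$
\sum_{j>\hat p_S}\hat\theta_{S,j}=o_p(1). \tag{7}
$$

The integer $q$ enters only the analysis. Choosing it so that $\theta_{V,q+1}\le\theta_{V,p}/2$ gives $\epsilon_V(p,q)\le(\mu_{2,V}+4\mu_{4,V}/\theta_{V,p})/n$, whatever the spacings. Condition (7) covers every dimension diverging in probability, the untruncated embedding, and explained-variance rules whose threshold tends to one.

The term $\tilde A_S$ can also be bounded without a gap. For instance, suppose that, given $Z$, the vector $\phi_S^q(S)$ has the law of $g_0\{\phi_Z^k(Z),U\}$, with $g_0$ being $L$-Lipschitz in its first argument. Suppose also that $\mathcal G_S$ approximates $Mg_0(M'w,u)$ uniformly to within $\varepsilon$ for all contractions $M,M'$. If $\hat p_Z$ satisfies the condition of (ii), the triangle inequality gives
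$$
\tilde A_S\le C\{\varepsilon^2+\varrho_S^2(q)+L^2\epsilon_Z(k,p)\}.
$$

**Corollary 1.** *Consider version O.*

*(i) If the hypotheses of any part of Theorem 3 of ZYS hold with $v_S\ge p_S^2+p_Z^2$, then those of Theorem 3 above hold.*

*(ii) Fix a distribution with $\Gamma\ne0$, $\mu_{4,V}<\infty$ and $\theta_{V,j}\asymp j^{-a}$. Let $M_{\rm ev},B\to\infty$. For $S\in\{X,Y\}$, suppose that Assumption 1 and (7) hold, that $\tilde A_S+\tau_S^2+J_S+\delta_S=o(n^{-1/2})$, and that*
$$
p_S^a+L_S^2p_Z^a+(p_S^2+p_Z^2)\log n=o(n^{1/2}).
$$
*Then the rejection probability tends to $\alpha$ under $H_0$ and to one otherwise.*

The bound on $v_S$ that ZYS use for their networks, in their Proposition 1, satisfies the proviso in (i). In place of the last display, their bounds require $p_S^{2a+2}+L_S^2p_Z^{2a+2}=o(n^{1/2})$, together with gaps of order $p_V^{-a-1}$.

### 3.4 Explicit rates for an arbitrary spectrum

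Let $\mathbb I=[-1,1]$. A real or Hilbert-valued function on $\mathbb I^t$ is $(\beta,L)$-smooth if its derivatives up to order $r=\lceil\beta\rceil-1$ have norm at most $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$. Fix $L\ge3$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$, and put $\gamma=\min_{(\beta,t)\in\mathcal P}\beta/t$. Let $\xi$ be uniform on $\mathbb I^{p_N}$, with $p_N$ fixed.

**Definition 1.** The functions of $(z,\xi)$ of level zero are the coordinates of $\xi$ and the *indices* $c+\langle a,\Phi_Z(z)\rangle$ clipped to $\mathbb I$, where $|c|,\|a\|\le L$. A function has level $\ell+1$ if it has level $\ell$ or equals $F(h_1,\dots,h_t)$. Here the $h_j$ have level $\ell$, and $F:\mathbb I^t\to\mathbb I$ is $(\beta,L)$-smooth for some $(\beta,t)\in\mathcal P$.

**Assumption 2.** In $L^2(\mathbb P_Z)$, $\mu_S$ is within distance $b_S$ of
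$$
z\mapsto\mathbb E_\xi F_0\{h_1(z,\xi),\dots,h_t(z,\xi)\},
$$
where the $h_j$ have level $\ell$ and $F_0:\mathbb I^t\to\mathcal H_S$ is $(\beta,L)$-smooth for some $(\beta,t)\in\mathcal P$.

Up to scaling and clipping, the indices include all population MDS coordinates and all differences $d_Z(z,z_1)-d_Z(z,z_2)$. As an example, let $S=\mathsf s\{h(Z,\xi)+N\}$, where $N$ is independent standard Gaussian noise in $\mathbb R^t$ and $\mathsf s$ is any measurable object-valued map. Then $F_0(y)=\mathbb E\psi_S\{\mathsf s(y+N)\}$ has bounded derivatives of every order.

From now on, versions P and E use the networks of Theorem 2 and the family $\mathcal M$ constructed in Appendix E. Each space in this family uses finitely many leading coordinates of $Z$, so (3) also selects their number. Define
$$
\mathcal N(\lambda)=\sum_j\log(1+\theta_{Z,j}/\lambda),\qquad \kappa_n=\inf_{0<\lambda\le1}\{\lambda+\mathcal N(\lambda)/n\}+\mu_{2,Z}/n .
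$$

**Theorem 4.** *In versions P and E, under Assumption 2,*
$$
\mathbb E\hat R_S^2\le C^{\ell+1}\big\{n^{-2\gamma/(2\gamma+1)}+\kappa_n\big\}+C(b_S^2+\delta_S),
$$
*where $C$ depends only on $(\mathcal P,L,p_N)$. For every fixed $\mathbb P_Z$, $\kappa_n=o(n^{-1/2})$. If $\theta_{Z,j}=O(j^{-a})$ with $a>1$, then $\kappa_n=O(n^{-a/(a+1)})$.*

For comparison, discarding all but $p$ coordinates can change an index by order $p^{-a}$ in mean square. Balancing this against the bound $p^{2a+2}/n$ of ZYS gives $n^{-a/(3a+2)}$, which is never $o(n^{-1/2})$. The exponents in Theorem 4 are sharp for $a\le2$.

**Proposition 2.** *Let $1<a\le2$. There are bounded spaces of negative type and a law $\mathbb P_Z$ with $\theta_{Z,j}\asymp j^{-a}$ for which the following holds. All estimators $\hat m_i$ based on $\mathcal D_2$ and $Z_1,\dots,Z_{2n}$ satisfy*
$$
\sup\mathbb E\frac1n\sum_{i\in\mathcal J_1}\|\hat m_i-\mu_S(Z_i)\|^2\ge c\big\{n^{-2\gamma/(2\gamma+1)}+n^{-a/(a+1)}\big\},
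$$
*where $c>0$ is independent of $n$ and the supremum is over Assumption 2 with $\ell=b_S=0$.*

Our main result combines Theorems 3 and 4.

**Theorem 5.** *Let the marginal laws of $X$, $Y$ and $Z$ be fixed, while the joint law may depend on $n$. Suppose that Assumption 2 holds for both responses with fixed $(\mathcal P,L,\ell)$, with $\gamma>1/2$, and with $b_S^2+\delta_S=o(n^{-1/2})$. Let $M_{\rm ev},B\to\infty$ and $\liminf\|\Gamma\|_{\rm HS}>0$.*

*(i) Version E satisfies all the conclusions of Theorem 3.*

*(ii) Version P satisfies them under $H_0$, and under alternatives for which $\eta/s_n$ converges, for every choice of data-driven dimensions obeying (7).*

No eigengap, decay rate, upper limit on the dimensions or second moment of the distances is assumed. Part (i) also dispenses with the conditions in Theorem 3 of ZYS that tie the embedding errors to the local alternative.

## 4 A Counterexample in Large Dimensions

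Principal component scores of new observations are known to be shrunk relative to training scores (Lee et al., 2010). The next result shows that this can invalidate version O.

**Proposition 3.** *Let $X,Y,Z$ be mutually independent. Let $X$ and $Y$ take values in $\mathbb N$, with $d(j,k)=2\cdot1\{j\ne k\}$ and probabilities $\pi_j\propto j^{-a}$, where $1<a<4/3$. Take $\hat p_S=\operatorname{rank}\hat\Sigma_S$, let each generator resample the training coordinates, and let $M_{\rm ev},B\to\infty$. The rejection probability tends to one with the features of version O, and to $\alpha$ with those of versions P and E.*

These generators minimize the noise-averaged loss (2) among those that correctly ignore $Z$. They estimate $\mu_S$ with squared error $O_p(1/n)$. The failure comes from dropping the residual coordinate of the held-out objects.

## 5 Conclusion

The test of ZYS needs neither an eigengap nor deterministic dimensions, but it does need a limit on the response dimensions. The residual coordinate and the smoothed loss remove that limit, along with all conditions on the eigenvalues.

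Three qualifications remain. The search in (3) is exhaustive, and we make no claim about its running time or numerical performance. Assumption 2 concerns the conditional mean embedding, and we do not claim that it follows from the generator assumption of ZYS, whose setting is covered by Corollary 1(i). Finally, the kernels are fixed, so data-driven bandwidths are not covered.

## Appendix

### A. Proof of Theorem 1

All quantities in the theorem depend on the features only through (1). We may therefore replace $\hat\chi_S(a,0)$ by $\chi(a)=\chi_S(a,0)$, viewing $\mathbb R^{p_S}$ as a subspace of $\ell^2$. Extend each $g$ beyond the ball by first projecting its input onto the ball. Assumption 1 then holds on all of $\mathbb R^{p_Z}$.

Write $\hat m_g=m_g\circ\hat\phi_Z$ and $y_i=\chi\{\hat\phi_S(S_i)\}$. Let $\|\cdot\|_n$ and $\|\cdot\|_P$ be the training and population $L^2$ norms.

*Noise draws.* Given the data, the mean of (2) is $\|\hat m_g-y\|_n^2-1$. Changing one draw changes (2) by at most $4/(nM_{\rm tr})$, and (2) is Lipschitz in $g$ for the supremum norm. McDiarmid's inequality on a net of radius $1/(nM_{\rm tr})$ bounds the expected uniform deviation by $CJ_S$. Hence
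$$
\|\hat m_{\hat g_S}-y\|_n^2\le\|\hat m_g-y\|_n^2+\delta'\quad\text{for all }g,\qquad \mathbb E\delta'\le\delta_S+CJ_S. \tag{8}
$$

*Nets.* Take a $2/n$-net $\mathcal G'\subset\mathcal G_S$ with $\log|\mathcal G'|\le v_S\log(\Lambda_Sn)$. For $V\in\{S,Z\}$, take a $1/n$-net $\mathcal C_V$, in operator norm, of the $p_V\times q_V$ contractions, with $|\mathcal C_V|\le(3n)^{p_Vq_V}$. Let $\hat M_V\in\mathcal C_V$ be nearest to the minimizer in $\varrho_V^2(q_V)$, and put $e_V=\hat\phi_V-\hat M_V\phi_V^{q_V}$. Then
$$
\mathbb E(\|e_V\|_n^2+\|e_V\|_P^2)\le C\varrho_V^2(q_V).
$$
Set $H=v_S\log(\Lambda_Sn)+(p_Sq_S+p_Zq_Z)\log n$.

*Training error.* For $M\in\mathcal C_S$, let $y_i^M=\chi\{M\phi_S^{q_S}(S_i)\}$ and $m^M(z)=\mathbb E(y_i^M\mid Z_i=z)$. Condition on the training values of $Z$. For fixed $g,g'\in\mathcal G'$ and each of the at most $p_Z+1$ possible dimensions, $D=\hat m_g-\hat m_{g'}$ is nonrandom. By Hoeffding's lemma, $\langle y^M-m^M,D\rangle_n/\|D\|_n$ is sub-Gaussian with variance proxy $1/n$, with the convention $0/0=0$. The maximum $\Xi$ of its absolute value over all these choices satisfies $\Xi\le2$ and $\mathbb E\Xi^2\le CH/n$.

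Now take $M=\hat M_S$, so that $\|y-y^M\|_n\le C\|e_S\|_n$. Expanding (8) around $m^M$ and passing to $\mathcal G'$ gives
$$
\|\hat m_{\hat g_S}-m^M\|_n^2\le\|\hat m_g-m^M\|_n^2+C(\Xi+\|e_S\|_n)\|\hat m_{\hat g_S}-\hat m_g\|_n+\delta'+C/n .
$$
By the triangle and Young inequalities, for all $g$,
$$
\|\hat m_{\hat g_S}-m^M\|_n^2\le C\{\|\hat m_g-m^M\|_n^2+\Xi^2+\|e_S\|_n^2+\delta'+1/n\}. \tag{9}
$$

*Population error.* Consider the functions $F=m_g(M'\phi_Z^{q_Z})-m^M$ with $(g,M,M')\in\mathcal G'\times\mathcal C_S\times\mathcal C_Z$. They are deterministic, bounded by 2 in norm, and at most $e^{CH}$ in number. Bernstein's inequality gives, simultaneously for all of them,
$$
\big|\|F\|_n^2-\|F\|_P^2\big|\le\tfrac12\|F\|_P^2+\Xi',\qquad\mathbb E\Xi'\le CH/n .
$$
Replacing $g$ by a net point and $\hat\phi_Z$ by $\hat M_Z\phi_Z^{q_Z}$ changes $\hat m_g$ by at most $C/n+L_S\|e_Z\|$ in either norm. We may thus replace $\|\hat m_{\hat g_S}-m^M\|_n$ and $\|\hat m_g-m^M\|_n$ in (9) by population norms. The cost is a constant factor and the term $C\{\Xi'+L_S^2(\|e_Z\|_n^2+\|e_Z\|_P^2)+1/n\}$.

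Jensen's inequality gives $\|m^{\hat M_S}-m_S\|_P\le C\|e_S\|_P$. Take the infimum over $g$ and then expectations. Since $\mathcal D_1$ is independent of the training, $\mathbb E\hat R_S^2=\mathbb E\|\hat m_{\hat g_S}-m_S\|_P^2$, and the theorem follows. ∎

### B. Proof of Theorem 2

*The smoother.* Condition on $Z_1,\dots,Z_{2n}$, but not on the coins. Put $y_i=2\psi_S(S_i)1\{i\in\mathcal J_2\}$, $\boldsymbol\mu=\boldsymbol\mu_S$ and $\zeta=y-\boldsymbol\mu$. The $n$ blocks $(\zeta_{2l-1},\zeta_{2l})$ are independent and centered, and each ranges over a set of diameter at most 4. Each block of $y$ has one nonzero entry, of norm 2. Bounding variances by second moments, for any subspace $F$,
$$
\mathbb E\|P_F\zeta\|^2\le2\sum_i(P_F)_{ii}=2\dim F .
$$

We use Theorem 6.7 of Boucheron et al. (2013). Let $N$ be a function of independent variables, and let $N_l$ be its infimum over the $l$th variable. If $\sum_l(N-N_l)^2\le v$, then $\mathbb P(N>\mathbb EN+t)\le e^{-t^2/(2v)}$.

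Write $N=\|P_F\zeta\|=\langle u,\zeta\rangle$ with $u=P_Fu$ and $\|u\|\le1$. Then $N-N_l\le4\|(u_{2l-1},u_{2l})\|$, so we may take $v=16$. Fix $E\in\mathcal M$. By a union bound, with probability at least $1-e^{-x}$,
$$
\|P_{E+E'}\zeta\|^2\le4(\dim E+\dim E')+64(x_{E'}+x)\quad\text{for all }E'\in\mathcal M. \tag{10}
$$

Criterion (3) equals $\|P_Ey\|^2-\operatorname{pen}(E)$. Hence $\check m=P_{\hat E}y$ satisfies
$$
\|y-\check m\|^2+\operatorname{pen}(\hat E)\le\|y-P_E\boldsymbol\mu\|^2+\operatorname{pen}(E).
$$
Expand around $\boldsymbol\mu$ and use
$$
2\langle\zeta,\check m-P_E\boldsymbol\mu\rangle\le3\|P_{E+\hat E}\zeta\|^2+\tfrac12\|\check m-\boldsymbol\mu\|^2+\|(I-P_E)\boldsymbol\mu\|^2 .
$$
On the event (10), the penalty cancels the terms involving $\hat E$. Integrating over $x$ gives
$$
\mathbb E(\|\check m-\boldsymbol\mu\|^2\mid Z_1,\dots,Z_{2n})\le4\|(I-P_E)\boldsymbol\mu\|^2+48\dim E+384(x_E+1). \tag{11}
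$$

*The generator.* Let $|\cdot|$ be the root mean square norm over $\mathcal J_1$. By Lemma 1 and linearity, (4) equals $|m_g-\Pi_S\check m|^2$. Since $\Pi_S$ has norm at most one, however it depends on the data,
$$
|m_{\hat g_S}-\Pi_S\boldsymbol\mu|\le\inf_g|m_g-\Pi_S\boldsymbol\mu|+\delta_S^{1/2}+2|\check m-\boldsymbol\mu| .
$$
In version P the left side is $\hat R_S$. In version E the training residuals $\hat r_S(S_j)$ vanish, so $\Pi_S\check m=\check m$ and $|(I-\Pi_S)\boldsymbol\mu|\le|\check m-\boldsymbol\mu|$. The same bound then holds for $\hat R_S$ with 3 in place of 2. Now apply (11).

*Approximation.* By Lemma 1, $\Pi_S\mu_S(Z_i)$ is a mean of features $\hat\chi_S(a,r)$ of norm at most one. An average of $n$ independent draws has mean squared error at most $1/n$. Hence some $n$ points have average feature within $n^{-1/2}$ of it (Maurey's argument).

We have $w_i=w_j$ only if $Z_i=Z_j$. Choose $c$ so that $|\langle c,w_i-w_j\rangle|\ge2$ whenever $w_i\ne w_j$. For $i\in\mathcal J_1$, divide $\langle c,w_i\rangle+[0,1]$ into $n$ equal cells. Let $G$ equal the $l$th point on the central fraction $1-1/n$ of the $l$th cell, interpolate linearly, and extend by constants. Then $G$ has at most $2n^2$ knots, so $g(w,u)=G(\langle c,w\rangle+u)$ is a network of the stated size. Its error is at most $n^{-1/2}+2/n\le3n^{-1/2}$. ∎

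### C. Proof of Theorem 3

*Reduction to the oracle.* Condition on the coins. Let $\mathcal F_2$ be generated by $\mathcal D_2$, all the $Z_i$ and the training randomness. Define $\tilde W_i$ like $\hat W_i$, with $m_S(Z_i)$ in place of $\bar m_{S,i}$. All these tensors have norm at most 4.

Given $\mathcal D_2$, the differences $\tilde W_i-W_i$, $i\in\mathcal J_1$, are independent with mean $\hat\eta-\eta$ and second moment at most $C(\hat D_X^2+\hat D_Y^2)$.

Put $\Delta_{S,i}=m_{\hat g_S}(w_i)-m_S(Z_i)$. Given $\mathcal F_2$, the residuals $\hat\psi_S(S_i)-m_S(Z_i)$ are centered and independent of the evaluation noise. The differences $\hat W_i-\tilde W_i$ are therefore conditionally independent, with means $\Delta_{X,i}\otimes\Delta_{Y,i}\otimes\psi_Z(Z_i)$. Their second moments are at most $C(\|\Delta_{X,i}\|^2+\|\Delta_{Y,i}\|^2+1/M_{\rm ev})$. By (5) and the Cauchy–Schwarz and Markov inequalities,
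$$
\Big\|\frac1n\sum_{i\in\mathcal J_1}(\hat W_i-W_i)\Big\|=o_p(s_n\vee n^{-1/2}),\qquad\frac1n\sum_{i\in\mathcal J_1}\|\hat W_i-W_i\|^2=o_p(1). \tag{12}
$$
We also have
$$
(n-1)\hat T_1=\Big\|n^{-1/2}\sum_{i\in\mathcal J_1}\hat W_i\Big\|^2-\frac1n\sum_{i\in\mathcal J_1}\|\hat W_i\|^2. \tag{13}
$$
By passing to subsequences, we may assume that $\sqrt n\,s_n$ either diverges or is bounded.

*Diverging signal.* By (12) and (13), $n\hat T_n\to\infty$ in probability. The conditional second moment of $n\hat T_n^*$ is bounded by a constant, so $\mathsf p\to0$ in probability. The variable $Q_n(\sqrt n\,\eta)$ has mean $2ns_n^2$ and variance $O(1+ns_n^2)$, while $c_{n,\alpha}$ is bounded. This proves (6) in this case.

*Bounded signal.* Now (12) and (13) give $n(\hat T_n-T_n)=o_p(1)$. Replace the $W_i$ one at a time by independent $N(\eta,\Gamma)$ variables. The statistic $nT_n$ is affine in each argument. Its slope is $2/(n-1)$ times the sum of the other arguments in the same fold. At every stage, this slope is independent of the argument being replaced, and its norm has third moment $O(n^{-3/2})$.

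Let $\varphi$ be a bounded function with three bounded derivatives. Since the first two moments match, Taylor's theorem shows that $\mathbb E\varphi(nT_n-x)$ changes in total by $O(n^{-1/2})$, uniformly in $x$. By the identity (13), the Gaussian statistic equals a copy of $Q_n(\sqrt n\,\eta)$ up to $o_p(1)$.

Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $\Gamma$. Since $\operatorname{tr}\Gamma\le16$, we have $\liminf\lambda_{n,1}>0$. The variable $Q_n(h)$ has an independent summand $(\lambda_{n,1}^{1/2}N+b)^2$ with $N$ standard normal. It therefore gives probability $O(\sqrt\varepsilon)$ to every interval of length $\varepsilon$, uniformly in $h$. Smoothing indicators now yields the Kolmogorov approximation.

*Bootstrap.* Pass to a subsequence along which $\lambda_{n,j}\to\lambda_j$ for each $j$. As $\lambda_{n,j}\le16/j$, the convergence holds in $\ell^2$. Thus $Q_n(0)$ converges in law to $Q=\sum_j\lambda_j(\chi^2_{2,j}-2)$, with independent chi-squared variables. The limit has an independent exponential summand. Its distribution function $F$ is therefore continuous, and strictly increasing where $0<F<1$.

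Let $\hat\Gamma_k=n^{-1}\sum_{i\in\mathcal J_k}\hat W_i\otimes\hat W_i$. By (12) and $s_n\to0$, $\|\hat\Gamma_k-\Gamma\|_{\rm HS}=o_p(1)$. Apply (13) with the multipliers. Conditionally on all other randomness, $(n-1)\hat T_n^*$ is within $O(n^{-1/2})$ in $L^2$ of $\sum_k(\|G_k^*\|^2-\operatorname{tr}\hat\Gamma_k)$, where the $G_k^*\sim N(0,\hat\Gamma_k)$ are independent.

The Hoffman–Wielandt inequality bounds the $\ell^2$ distance between the ordered eigenvalues of two positive Hilbert–Schmidt operators by their Hilbert–Schmidt distance (Bhatia and Elsner, 1994). Hence the conditional law of $n\hat T_n^*$ converges weakly in probability to that of $Q$. Since $B\to\infty$,
$$
\mathsf p=1-F(n\hat T_n)+o_p(1),\qquad c_{n,\alpha}\to F^{-1}(1-\alpha).
$$
Together with the Kolmogorov approximation and the bound on interval probabilities, this proves (6). ∎

### D. Proofs of Proposition 1 and Corollary 1

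**Proposition 1.** Drop the subscript $V$, and put $\Delta=\|\hat\Sigma-\Sigma\|_{\rm HS}$. Since $\mathbb E\|\bar\Phi\|^4\le3\mu_4/n^2$, we have $\mathbb E\Delta^2\le C\mu_4/n$. Also $\mathbb E\|\bar\Phi\|^2=\mu_2/n$. Let $\tilde\Sigma=\sum_j\theta_j\hat u_j\otimes\hat u_j$. The Hoffman–Wielandt inequality gives $\|\tilde\Sigma-\Sigma\|_{\rm HS}\le2\Delta$.

Let $(A,A')$ be $(\Sigma,\tilde\Sigma)$ in either order, with eigenvectors $v_j$ and $v_j'$. Suppose that $d=\theta_p-\theta_{q+1}>0$. Let $N'$ project onto the orthogonal complement of $v_1',\dots,v_q'$, and let $K$ have columns $N'v_1,\dots,N'v_p$. For $j\le p$,
$$
\|(A-A')v_j\|=\|(\theta_j-A')v_j\|\ge d\|N'v_j\| .
$$
Hence $\|KK^*\|_{\rm HS}\le\|K\|_{\rm HS}\le2\Delta/d$. For any $A''$ with $\|A''-A'\|_{\rm HS}\le2\Delta$,
$$
\operatorname{tr}(K^*A''K)\le\theta_{q+1}\|K\|_{\rm HS}^2+2\Delta\|K\|_{\rm HS}\le4\theta_p\Delta^2/d^2. \tag{14}
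$$

Let $\hat{\mathsf U}$ and $\mathsf U_q$ have columns $(\hat u_j)_{j\le\hat p}$ and $(u_j)_{j\le q}$. For (i), take $A=\tilde\Sigma$, $p=\hat p$ and $M=\hat{\mathsf U}^*\mathsf U_q$, padded with zero rows. The case $\hat p=0$ is trivial. Otherwise,
$$
\hat\phi-M\phi^q=K^*\Phi-\hat{\mathsf U}^*\bar\Phi .
$$
Its population and training mean squares are at most $\operatorname{tr}(K^*\Sigma K)+\|\bar\Phi\|^2$ and $\operatorname{tr}(K^*\hat\Sigma K)+\|\bar\Phi\|^2$. Apply (14), noting that $x/(x-\theta_{q+1})^2$ decreases for $x>\theta_{q+1}$.

For (ii), take $A=\Sigma$, with $(k,\max\{p,\hat p\})$ in place of $(p,q)$. Choose the null eigenvectors of $\hat\Sigma$ orthogonal to $u_1,\dots,u_k$. Then $K=(I-\hat{\mathsf U}\hat{\mathsf U}^*)\mathsf U_k$. With $M=\mathsf U_k^*\hat{\mathsf U}$, we have $\phi^k-M\hat\phi=K^*\Phi+M\hat{\mathsf U}^*\bar\Phi$, and (14) applies again.

For (iii), $\|\hat\psi_S-\psi_S\|^2$ equals $2-2f_S(\hat r_S^2)$ in version O and $1-f_S(2\hat r_S^2)$ in version P. Both are at most $C\hat r_S^2$. With $\|\cdot\|_1$ the trace norm,
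$$
\int\hat r_S^2\,d\mathbb P_S\le\sum_{j>\hat p_S}\hat\theta_{S,j}+\|\hat\Sigma_S-\Sigma_S\|_1+\|\bar\Phi_S\|^2 .
$$
The last two terms tend to zero by the law of large numbers in separable Banach spaces. ∎

**Corollary 1.** In (i) we use the notation $O_V,\rho_{V,n},A_S,B_S,\mathcal E_S,q_{S,n},d_{S,n}$ of ZYS. The training coordinates average to zero, so $\rho_{V,n}^2\ge n^{-1}\sum_{j\le p_V}\theta_{V,j}$. Taking $M=O_V^\top$ then gives $\varrho_V^2(p_V)\le2\rho_{V,n}^2$. By rotation invariance and the triangle inequality,
$$
\tilde A_S\le C(A_S+B_S+\rho_{S,n}^2+L_S^2\rho_{Z,n}^2).
$$
Theorem 1 with $q_V=p_V$ now yields $\mathbb E\hat R_S^2\le C\mathcal E_S$. They assume $\mathcal E_X+\mathcal E_Y+n\mathcal E_X\mathcal E_Y\to0$, which handles the terms in (5) involving $\hat R_S$.

Neither the statistic nor the proof of Theorem 3 changes if $\hat\chi_S(a,0)$ is replaced by $\chi_S(O_Sa,0)$. With this choice, $\hat D_S=O_p(q_{S,n})=o_p(1)$.

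Let $\epsilon_S$, $\epsilon_S'$ and $\hat\epsilon_S$ be the full, population-truncated and estimated features, each centered given $Z$. Then
$$
\hat\epsilon_X\otimes\hat\epsilon_Y-\epsilon_X\otimes\epsilon_Y
=(\hat\epsilon_X-\epsilon_X)\otimes\epsilon_Y'+\epsilon_X'\otimes(\hat\epsilon_Y-\epsilon_Y')+\epsilon_X\otimes(\epsilon_Y'-\epsilon_Y)+(\hat\epsilon_X-\epsilon_X')\otimes(\hat\epsilon_Y-\epsilon_Y').
$$
Tensor with $\psi_Z(Z)$ and integrate, conditioning the first term on $(X,Z)$ and the next two on $(Y,Z)$. The Cauchy–Schwarz inequality gives
$$
\|\hat\eta-\eta\|=O_p(q_{X,n}d_{Y,n}+q_{Y,n}d_{X,n}+\rho_{X,n}\rho_{Y,n}).
$$
This is $o_p(s_n\vee n^{-1/2})$ in each part of their theorem.

For (ii), take $q_V$ to be a sufficiently large constant multiple of $p_V$. Proposition 1 gives $\varrho_V^2(q_V)=O(p_V^a/n)$ and $\hat D_S=o_p(1)$. Apply Theorems 1 and 3. ∎

### E. Proofs of Theorem 4, Proposition 2 and Theorem 5

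**The family $\mathcal M$.** Let $\check\Phi$, $\check\Sigma$ and $\check\theta_j$ be the mean, covariance and eigenvalues of all $2n$ points $\Phi_Z(Z_i)$. Put $\check{\mathcal N}(\lambda)=\sum_j\log(1+\check\theta_j/\lambda)$. Fix integers $\ell,k\ge0$, and let $\varepsilon=2^{-k}$.

In the root mean square norm on $\mathbb R^{2n}$, the vectors $(\langle a,w_i\rangle)_i$ with $\|a\|\le L$ form an ellipsoid with semi-axes $L\check\theta_j^{1/2}$. Dropping the axes with $\check\theta_j\le\varepsilon^2$ costs at most $L\varepsilon$. By comparison of volumes, the remaining ellipsoid has an $L\varepsilon$-net of size at most
$$
\prod_{\check\theta_j>\varepsilon^2}3\check\theta_j^{1/2}/\varepsilon\le\exp\{2\check{\mathcal N}(\varepsilon^2)\}.
$$
Discretize intercepts in steps of $L\varepsilon$, and clip. Every index is then approximated on the sample to within $L(3\varepsilon+\|\check\Phi\|)$.

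For $(\beta,t)\in\mathcal P$, the $(\beta,L)$-smooth functions $\mathbb I^t\to\mathbb I$ contain an $\varepsilon$-net in supremum norm of log-size at most $C\varepsilon^{-t/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

A tuple $h=(h_1,\dots,h_t)$ of level $\ell$ is described by a forest with at most $C^{\ell+1}$ nodes. Let $\tilde h$ range over the tuples whose indices and smooth functions are taken from these nets. Their number has logarithm at most $C^{\ell+1}\{\varepsilon^{-1/\gamma}+\check{\mathcal N}(\varepsilon^2)\}$.

For each $(\beta,t)\in\mathcal P$, partition $\mathbb I^t$ into $\lceil\varepsilon^{-1/\beta}\rceil^t$ equal cubes. Let $\mathcal B$ be the space of piecewise polynomials of degree less than $\beta$ on this partition. For each $\tilde h$, include in $\mathcal M$ the space
$$
E=\Big\{\big(\mathbb E_\xi\,b\{\tilde h(Z_i,\xi)\}\big)_{i\in[2n]}:b\in\mathcal B\Big\},\qquad\dim E\le C\varepsilon^{-1/\gamma}.
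$$
Its weight is $\ell+k+2$ plus the logarithm of the number of spaces constructed for $(\ell,k)$. Then $\sum_Ee^{-x_E}\le1$.

**Theorem 4.** Take $h$ and $F_0$ from Assumption 2, and obtain $\tilde h$ by replacing each node with its approximation. Every smooth function involved is Lipschitz, since $\beta\ge1$. Induction on the level gives
$$
\frac1{2n}\sum_i\sup_\xi\|\tilde h(Z_i,\xi)-h(Z_i,\xi)\|^2\le C^{\ell+1}(\varepsilon^2+\|\check\Phi\|^2).
$$
By Taylor's theorem, applied to $\langle F_0,v\rangle$ for unit vectors $v$, $F_0$ is uniformly within $C\varepsilon$ of a sum $\sum_jb_jv_j$ with $b_j\in\mathcal B$ and $v_j\in\mathcal H_S$. The space $E$ attached to $\tilde h$ thus satisfies
$$
\mathbb E\|(I-P_E)\boldsymbol\mu_S\|^2/n\le C^{\ell+1}(\varepsilon^2+\mu_{2,Z}/n)+Cb_S^2 .
$$

The range of $\check\Sigma$ lies almost surely in the closed span of the $u_{Z,j}$. Applying Jensen's inequality first to the spectral decomposition and then to the expectation gives
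$$
\mathbb E\check{\mathcal N}(\lambda)\le\sum_j\mathbb E\log\{1+\langle u_{Z,j},\check\Sigma u_{Z,j}\rangle/\lambda\}\le\mathcal N(\lambda).
$$
By Theorem 2,
$$
\mathbb E\hat R_S^2\le C^{\ell+1}\big[\varepsilon^2+\{\varepsilon^{-1/\gamma}+\mathcal N(\varepsilon^2)+\mu_{2,Z}\}/n\big]+C(b_S^2+\delta_S).
$$
Given $\lambda\le1$, choose the smallest dyadic $\varepsilon$ with $\varepsilon^2\ge\max\{\lambda,n^{-2\gamma/(2\gamma+1)}\}$. This proves the bound.

Since $\lambda\log(1+\theta/\lambda)\le\theta$, dominated convergence gives $\lambda\mathcal N(\lambda)\to0$ as $\lambda\to0$. Taking $\lambda=c/\sqrt n$ yields $\limsup\sqrt n\,\kappa_n\le c$ for every $c>0$. If $\theta_{Z,j}=O(j^{-a})$, integral comparison gives $\mathcal N(\lambda)=O(\lambda^{-1/a})$, and we take $\lambda=n^{-a/(a+1)}$. ∎

**Proposition 2.** Choose $(\beta,t)\in\mathcal P$ with $\beta/t=\gamma$. Let $\mathsf Z=[0,1]^t\times\mathbb N$, with distance $\|x-x'\|_1+2\cdot1\{j\ne j'\}$. Before centering, an embedding into $L^2[0,1]^{\oplus t}\oplus\ell^2$ is
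$$
(x,j)\mapsto(1_{[0,x_1]},\dots,1_{[0,x_t]},e_j).
$$
Let $x$ be uniform, and let $j$ be independent with $\pi_j\propto j^{-a}$. The covariance consists of $t$ Brownian bridge blocks, with eigenvalues of order $j^{-2}$, and a rank-one perturbation of $\operatorname{diag}(\pi_j)$. By interlacing, $\theta_{Z,j}\asymp j^{-a}$.

Let $S$ be binary, with $\mathbb P(S=1\mid Z)=\frac12+\sum_{k=1}^K\sigma_k\varphi_k(Z)$ for $\sigma\in\{\pm1\}^K$. Then $\mu_S$ is a fixed injective affine function of this probability. We use two systems of functions with disjoint supports.

- Take $m=\lceil n^{1/(2\beta+t)}\rceil$ and the $K=m^t$ functions $c_0m^{-\beta}\varphi(mx-k)$, $k\in\{0,\dots,m-1\}^t$, where $\varphi$ is a smooth bump in $(0,1)^t$. Their signed sum is a smooth function of the indices $2x_1-1,\dots,2x_t-1$.
- Take $K=\lceil n^{1/(a+1)}\rceil$ and $\varphi_k=c_0K^{-1/2}1\{j=K+k\}$. Their signed sum is itself an index, with coefficient norm $c_0$.

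For small $c_0$, both systems satisfy Assumption 2, and the probabilities lie in $[1/4,3/4]$. In both, $\mathbb E\varphi_k(Z)^2\asymp c_0^2/n$. Changing one sign therefore gives Kullback–Leibler divergence at most $1/2$ for $2n$ observations.

Assouad's lemma (Tsybakov, 2009, Lemma 2.12) now bounds the $L^2(\mathbb P_Z)$ risk of any estimator, averaged over $\sigma$, from below by $cK/n$. This applies to each $\hat m_i$, regarded as a function of $Z_i$ built from the other observations. Average over $i$ and take the larger of the two bounds. ∎

**Theorem 5.** Theorem 4 gives $\hat R_S^2=o_p(n^{-1/2})$. In version E this already proves (5). In version P, Proposition 1(iii) gives $\hat D_S=o_p(1)$, which settles the null case.

Under alternatives, Lemma 1 gives $\hat\eta=\Pi\eta$ with $\Pi=\Pi_X\otimes\Pi_Y\otimes I$. Let $\eta_k$ correspond to the $k$th law in the sequence. All laws have the same marginals, so $\|(I-\Pi)\eta_k\|\le2(\hat D_X+\hat D_Y)$. Hence
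$$
\frac{\|(I-\Pi)\eta_n\|}{s_n}\le\Big\|\frac{\eta_n}{s_n}-\frac{\eta_k}{s_k}\Big\|+\frac{2(\hat D_X+\hat D_Y)}{s_k}.
$$
Letting $n\to\infty$ and then $k\to\infty$ proves (5). ∎

### F. Proof of Proposition 3

Up to translation, $\Phi_S(j)=e_j$. Suppose that the training sample contains $m$ distinct values, and let $\omega_S$ be the total probability of the unseen values. Then
$$
\omega_S\ge\sum_{j>m}\pi_j\ge cm^{1-a},\qquad\mathbb Em\le\sum_j\min(1,n\pi_j)=O(n^{1/a}).
$$
Thus $1/\omega_S=O_p(n^{1-1/a})=o_p(n^{1/4})$.

The untruncated embedding projects onto the affine hull of the seen vertices. It fixes these vertices and sends every unseen vertex to their barycenter $b$, at squared distance $1+1/m$. In version O,
$$
\|m_S-\mu_S\|\ge\langle m_S-\mu_S,\chi_S(b,0)\rangle=\omega_S\{1-f_S(1+1/m)\}\ge\omega_S\{1-f_S(1)\}.
$$
The mean feature of the generator is the training average of $\psi_S$, which equals $\mu_S+O_p(n^{-1/2})$. Hence $\Delta_S=m_{\hat g_S}-m_S$ satisfies $n^{1/4}\|\Delta_S\|\to\infty$ in probability.

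Given $\mathcal D_2$, the $\hat W_i$ are independent and bounded, with mean $\Delta_X\otimes\Delta_Y\otimes\mathbb E\psi_Z(Z)$. The last factor is nonzero because $f_Z>0$. By (13) on both folds, $n\hat T_n\to\infty$ in probability. The conditional second moment of $n\hat T_n^*$ stays bounded, so the test rejects with probability tending to one.

In versions P and E, Lemma 1 gives $\hat R_S\le\|m_{\hat g_S}-\mu_S\|=O_p(n^{-1/2})$. Also $\hat D_S=o_p(1)$, $\hat\eta=\eta=0$ and $\Gamma\ne0$. Theorem 3 applies. ∎
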